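\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\bR}{\underline{R}}

\title{The Cost of the Core in Randomized Tucker Decomposition Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once sketching has made the factor matrices of a Tucker decomposition cheap, most of the work lies in the tensor-times-matrix (TTM) products that form the core. We study when these products can be avoided, for $n\times\dots\times n$ tensors of fixed order $d\ge3$ and target rank $r$, in exact arithmetic. We construct a sketch with $r+p$ rows and at most one nonzero per column, adapted to a given factor matrix, whose expected least squares error is below that of a Gaussian sketch. It forms a core of size $(r+p)^d$, with nonorthonormal factors, in $O(n^d)$ operations. We then prove two lower bounds and nearly match each. First, suppose the core is formed by TTMs with matrices that have $r+p$ rows and can be applied to a vector with $g$ linear operations. The best worst-case ratio of squared error to optimal squared error is then $(r/(p+\sqrt g))^d$ up to logarithmic factors, provided $r\le n/2$, $g\ge2n$, and $p+\sqrt{g\log n}$ is at most a small multiple of $r$. Second, every randomized algebraic algorithm that returns a core and factors with at most $n/3$ orthonormal columns, with any finite approximation factor, costs at least a constant times the border rank of multiplying an $r\times r$ matrix by an $r\times r^{d-1}$ matrix.
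\end{abstract}

\section{Introduction}\label{sec:intro}

A Tucker decomposition compresses a tensor into one factor matrix per mode and a small core. Computing the factors used to be the expensive step. Minster, Li, and Ballard \cite{MLB} reduce its cost to $O(r^{1/(d-1)}n^d)$ with Kronecker-structured sketches, where $d$ is the order, $n$ the mode size, and $r$ the target rank. Their running time is then dominated by the tensor-times-matrix (TTM) products that form the core, which take about $2rn^d$ operations, and they leave the acceleration of this step as an open direction. We show how to remove these products, and we prove what must be given up in return.

As we discuss in \S\ref{sec:background} and \S\ref{sec:related}, one can sketch the tensor in every mode and then recover the core from the sketch. The recovery is another sequence of TTMs, of cost $O(r^{d+1})$. This term exceeds the size of the input when $r>n^{d/(d+1)}$, as it does for the Miranda data in \cite{MLB}, where $d=3$, $n=3072$, and $r\approx500$. Skipping the recovery leaves a core that is larger than $r^d$ and factors that are not orthonormal. The question is whether either loss can be repaired cheaply.

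In \S\ref{sec:algs} we introduce the \emph{merge sketch}, which is built from a factor matrix by repeatedly merging two coordinates. It has $r+p$ rows and at most one nonzero per column. In \S\ref{sec:error} we compute its expected error exactly. The relative increase in squared least squares error is at most $r/(p+1)$ for every right-hand side and every $0\le p\le n-r$, compared with $r/(p-1)$ for a dense Gaussian matrix. We also show that $O(k^2\log k)$ extra operations per fiber can take the place of $k\le r$ extra rows, at the price of a constant factor in the error bound.

Our main results are the lower bounds of \S\ref{sec:lower}. Theorem~\ref{thm:tradeoff} concerns the size of the core. It covers all cores formed by TTMs with structured matrices, however those matrices and the factors are chosen. With $r+p$ rows and $g$ operations per fiber, the optimal worst-case squared error ratio is
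\[
\Bigl(\frac{r}{p+\sqrt g}\Bigr)^{d}
\]
up to logarithmic factors, when $r\le n/2$, $g\ge2n$, and $p+\sqrt{g\log n}$ is at most a small multiple of $r$. In this model, constant-factor accuracy therefore needs either $\Omega(r)$ extra rows or nearly the $r^2$ operations of a dense matrix.

Theorem~\ref{thm:ortho} concerns orthonormality, and it covers all randomized algebraic algorithms. Returning a core together with orthonormal factors of at most $n/3$ columns is as hard, in the sense of border rank, as one TTM on an $r\times\dots\times r$ tensor. When $2r+1$ columns are allowed, this determines the exponent of constant-factor Tucker approximation with orthonormal factors in terms of the exponent of rectangular matrix multiplication.

\section{Background}\label{sec:background}

\subsection{Tensor notation and operations}
Let $\T X\in\R^{n\times\dots\times n}$ have order $d\ge3$. The order is fixed, and all constants may depend on it. We write $X_{(j)}$ for the mode-$j$ unfolding and abbreviate a multi-TTM by
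\[
\T X\times\{M_j\}=\T X\times_1M_1\times\dots\times_dM_d .
\]
The norm of a vector or tensor is the Euclidean norm. For matrices we use $\|\cdot\|_2$ and $\|\cdot\|_F$, and $M^\dagger$ is the pseudoinverse. A matrix is \emph{orthonormal} if its columns are.

\subsection{Tucker Decomposition}
A Tucker approximation has the form $\T G\times\{F_j\}$, with core $\T G$ and factors $F_j$. Let $\opt(\T X)$ be the distance from $\T X$ to the tensors of multilinear rank at most $(r,\dots,r)$. Given orthonormal $U_j$, put $P_j=U_jU_j^\top$. The best core for these factors is $\T X\times\{U_j^\top\}$, and its error satisfies \cite{DDV,VVM}
\begin{equation}\label{eq:proj}
\|\T X-\T X\times\{P_j\}\|^2\le\sum_{j=1}^d\|(I-P_j)X_{(j)}\|_F^2 .
\end{equation}
The higher-order SVD (HOSVD) takes for $U_j$ the leading $r$ left singular vectors of $X_{(j)}$. Each term on the right is then at most $\opt(\T X)^2$.

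\subsection{Cost Models}
\paragraph{Structured TTMs}
A matrix $S$ has \emph{cost} at most $g$ if $x\mapsto Sx$ is computed by a circuit with $g$ gates. Each gate forms a linear combination, with arbitrary real coefficients, of two inputs or earlier gates, and each output is an input or a gate. Subsampling, sparse sketches with $O(\log n)$ nonzeros per column, and fast trigonometric transforms have cost $O(n\log n)$. A \emph{$(p,g)$-structured approximation} of $\T X$ is a tensor
\[
\T G\times\{F_j\},\qquad \T G=\T X\times\{S_j\},
\]
where each $S_j$ has at most $r+p$ rows and cost at most $g$. The $F_j$ are unrestricted, and both $S_j$ and $F_j$ may depend on $\T X$ in any way. We call $p$ the \emph{padding}.

\paragraph{Algebraic Algorithms}
An \emph{algebraic algorithm} is a probability distribution over finite computation trees \cite{BCS}. A tree may use $+,-,\times,/,\sqrt{\ }$, sign tests, and arbitrary real constants. The cost is the largest number of steps on a path, counting one step per output.

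Let $\bR(a,b,c)$ be the complex border rank of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and let $\omega_d=\omega(1,1,d-1)$ be the rectangular exponent. One TTM of an $r\times r$ matrix with an $r\times\dots\times r$ tensor takes $r^{\omega_d+o(1)}$ operations, and $\bR(r,r,r^{d-1})\ge r^{\omega_d}$ \cite{BCS,LR}. It is known that $d\le\omega_d\le d+\frac1{4(d-1)}$ \cite{Uz}. Classical multiplication has exponent $d+1$.

\section{Related Work}\label{sec:related}

\paragraph{Randomized Algorithms}
Sun et al.\ \cite{Sun} recover the core from a sketch taken in every mode, and Malik and Becker \cite{MB} use TensorSketch. Bucci and Robol \cite{BR} and Hashemi and Nakatsukasa \cite{HN} use the sketch itself as the core. Our Algorithm~\ref{alg:tucker} has this form. Combining these ideas with sparse embeddings \cite{CW,Cohen,CEMT} already gives nearly linear time when the padding is a large multiple of $r$ and the factors need not be orthonormal. Our algorithms address every padding down to zero.

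\paragraph{Error Analysis}
Epperly and Webber \cite{EW} show that a random orthonormal matrix is the best oblivious sketch for least squares. Among sketches adapted to the subspace, the closest to ours is reverse iterative volume sampling \cite{DW}, which deletes one row at a time; see also \cite{AB}. It is unbiased, but it does not achieve relative excess error $O(r/p)$ for every right-hand side \cite{DWH}. We keep its martingale structure and replace deletions by merges. The merges come from a sparse version of Fillmore's observation that a traceless matrix has zero diagonal in some orthonormal basis \cite{Fill}. Our passage from matrices to tensors follows the Gaussian analysis in \cite{Sun}.

\paragraph{Lower Bounds}
Al Daas et al.\ \cite{ABGKR} bound the communication needed to perform a multi-TTM. We ask whether the operation is needed at all. B\"urgisser, Karpinski, and Lickteig \cite{BKL} differentiate a generic path of a computation tree to show that problems such as finding an orthogonal basis are as hard as matrix multiplication. Theorem~\ref{thm:ortho} starts from their method. It faces two further obstacles: a low-rank input already contains matrix products, and the algorithm is free to choose both an oversampled subspace and its basis. We know of no earlier bound of either of our two types for the Tucker core.

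\section{Sequential Algorithms}\label{sec:algs}

\subsection{The Merge Sketch}
The construction rests on the following decomposition of the identity.

\begin{lemma}\label{lem:balance}
Let $D\in\R^{m\times m}$ be symmetric with trace zero. In $O(m^2)$ operations one can find a family $\mathcal V$ of nonzero vectors, each with at most two nonzero entries, such that $\sum_{v\in\mathcal V}vv^\top=I$ and $v^\top Dv=0$ for all $v\in\mathcal V$.
\end{lemma}

\begin{proof}
Put $e_i$ in $\mathcal V$ whenever $D_{ii}=0$. Let $\mu$ be the sum of the positive diagonal entries, so the negative ones sum to $-\mu$. For each pair with $D_{ii}>0>D_{jj}$, let
\[
B_{ij}=\bigl[\sqrt{-D_{jj}/\mu}\;e_i,\ \ \sqrt{D_{ii}/\mu}\;e_j\bigr].
\]
Then $\sum B_{ij}B_{ij}^\top=\sum_{D_{ii}\ne0}e_ie_i^\top$, and $B_{ij}^\top DB_{ij}$ has the form $\left[\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right]$. Rotating the two columns of $B_{ij}$ by an angle $\phi$ preserves $B_{ij}B_{ij}^\top$ and changes this diagonal to $\pm(a\cos2\phi+b\sin2\phi)$. Choose the rotation that makes it zero, which needs only square roots, and put both columns in $\mathcal V$.
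\end{proof}

For a nonzero $v\in\R^m$ with at most two nonzero entries, define $T_v\in\R^{(m-1)\times m}$ as follows. If $v$ is supported on $\{i\}$, then $T_v$ deletes coordinate $i$. If it is supported on $\{i,j\}$, then $T_v$ replaces $x_i,x_j$ by the single coordinate $(v_jx_i-v_ix_j)/\|v\|$. In both cases $T_v$ has orthonormal rows and its kernel is spanned by $v$. A product of such matrices has at most one nonzero per column and cost at most $n$.

\begin{algorithm}[ht]
\caption{Merge sketch for orthonormal $U\in\R^{n\times r}$ and $0\le p\le n-r$}\label{alg:merge}
\begin{algorithmic}[1]
\Function{Merge}{$U,p$}
\State $S=I_n$
\For{$s=n-r,\ n-r-1,\ \dots,\ p+1$}
\State $L=(SU)^\dagger$, \ $W=I-SUL$, \ $\lambda=\|L\|_F^2/s$
\State Form the family $\mathcal V$ of Lemma~\ref{lem:balance} for $D=L^\top L-\lambda W$
\State Draw $v\in\mathcal V$ with probability $v^\top Wv/s$ and set $S=T_vS$
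\EndFor
\State \Return $S\in\R^{(r+p)\times n}$
\EndFunction
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:merge}, $W$ is an orthogonal projector of rank $s$. Hence $D$ has trace zero and the probabilities sum to one. We check in \S\ref{sec:error} that $SU$ keeps full column rank.

\subsection{Trimming the Padding}
Removing $k$ extra rows by orthogonal projection takes about $kr$ operations per fiber. Algorithm~\ref{alg:trim} instead projects along a subspace supported on $O(k\log(k+1))$ coordinates. It uses the following result \cite[Theorem 3.1]{RV}. If $\|B\|_2=1$ and $\|B\|_F^2\le3k$, then sampling $O(k\log(k+1))$ rows by squared norm and reweighting gives a diagonal matrix $\Lambda$ that satisfies
\begin{equation}\label{eq:sample}
\|B^\top\Lambda B-B^\top B\|_2\le1/2
\end{equation}
with probability at least $1/2$.

\begin{algorithm}[ht]
\caption{Trimmed sketch for orthonormal $U\in\R^{n\times r}$ and $1\le k\le\min\{r,n-r\}$}\label{alg:trim}
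\begin{algorithmic}[1]
\Function{Trim}{$U,k$}
\State $S=\textsc{Merge}(U,k)$, \ $L=(SU)^\dagger$, \ $W=I-SUL$, \ $\lambda=\|L\|_F^2/k$
\State $V=[\text{orthonormal basis of }\range(W),\ \text{leading $k$ right singular vectors of }L]$
\State $L_0=L(I-VV^\top)$, \ $B=[V,\ \lambda^{-1/2}L_0^\top]$
\State Sample $\Lambda$ until \eqref{eq:sample} holds
\State $N=\Lambda V(V^\top\Lambda V)^{-1}V^\top W$
\State Form $T\in\R^{r\times(r+k)}$ with kernel $\range(N)$ by eliminating $k$ coordinates
\State \Return $TS\in\R^{r\times n}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Randomized HOSVD with a Merged Core}
Algorithm~\ref{alg:tucker} applies these sketches in every mode. In line~\ref{line:sketch}, $\Omega_j$ is a sparse embedding with $O(n\log n)$ columns and $O(\log n)$ nonzeros per row. By \cite{Cohen}, with probability at least $0.99$,
\begin{equation}\label{eq:ose}
\tfrac12X_{(j)}X_{(j)}^\top\preceq Y_jY_j^\top\preceq\tfrac32X_{(j)}X_{(j)}^\top\qquad\text{for all }j.
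\end{equation}
The analysis of the core applies to any $U_j$, including those computed in \cite{MLB}.

\begin{algorithm}[ht]
\caption{Randomized HOSVD with a merged core}\label{alg:tucker}
\begin{algorithmic}[1]
\Function{MergedHOSVD}{$\T X,r,p$}
\For{$j=1:d$}
\State $U_j=$ leading $r$ left singular vectors of $Y_j=X_{(j)}\Omega_j$\label{line:sketch}
\State $S_j=\textsc{Merge}(U_j,p)$ \Comment{trimmed variant: $S_j=\textsc{Trim}(U_j,k)$}
\State $F_j=U_j(S_jU_j)^\dagger$
\EndFor
\State \Return $\T G=\T X\times\{S_j\}$ and $\{F_j\}$
\EndFunction
\end{algorithmic}
\end{algorithm}

The \emph{orthonormal variant} returns the same approximation in a different form, with core $\T G\times\{(S_jU_j)^\dagger\}$ and factors $U_j$.

\subsection{Computational Complexity}
In this subsection we charge $O(n^3)$ operations for an $n\times n$ SVD, as is customary. A step of Algorithm~\ref{alg:merge} changes $L$, $W$, and $L^\top L$ by updates of rank at most two followed by a merge; see \eqref{eq:update}. The whole construction therefore takes $O(n^3)$ operations, and Algorithm~\ref{alg:trim} adds $O(n^3)$ in expectation. Line~\ref{line:sketch} of Algorithm~\ref{alg:tucker} takes $O(n^d\log n)$. A merge sketch is applied with at most two operations per tensor entry. In the trimmed variant we apply all merges before the matrices $T$. Table~\ref{tab:cost} collects the results.

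\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
\textbf{Core} & \textbf{Cost} & \textbf{Size} & \textbf{Orthonormal} & \textbf{Error factor}\\\hline
Exact \cite{DDV,MLB} & $O(rn^d)$ & $r^d$ & yes & $1$\\
Merged & $O(n^d)$ & $(r+p)^d$ & no & $1+\max\{\epsilon,\epsilon^d\}$\\
Trimmed & $O(n^d+r^{d-1}k^2\log(k+1))$ & $r^d$ & no & $1+(1+\frac{4r}{k+1})^d$\\
Orthonormal & $O(n^d+r(r+p)^d)$ & $r^d$ & yes & $1+\max\{\epsilon,\epsilon^d\}$
\end{tabular}
\caption{Forming the core from given $n\times r$ factors. The last column bounds the expected squared error relative to that of the exact core, with $\epsilon\le r/(p+1)$.}\label{tab:cost}
\end{table}

\subsection{Comparison with Previous Work}
A Gaussian core sketch \cite{Sun} has $r/(p-1)$ in place of $\epsilon$, and its expected error is infinite for $p\le1$. Applying it takes about $2(r+p)n^d$ operations, which is more than the exact core. The merge sketch improves both quantities. In exchange, it must be built after the factors are known, so it needs a second pass over the tensor, as the algorithms of \cite{MLB} do.

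\section{Error Analysis}\label{sec:error}

\subsection{Matrix Bound}
Let $U\in\R^{n\times r}$ be orthonormal with $r<n$, and let $P=UU^\top$.

\begin{theorem}\label{thm:merge}
Let $S=\textsc{Merge}(U,p)$, $L=(SU)^\dagger$, and $W=I-SUL$. Then $SU$ has full column rank and $\|L\|_F^2=r(n-r+1)/(p+1)$. For every $x\in\R^n$ we have $\E\,LSx=U^\top x$ and
\begin{align}
\E\|LSx-U^\top x\|^2&=\epsilon\,\|(I-P)x\|^2,\qquad\epsilon=\frac r{p+1}\cdot\frac{n-r-p}{n-r},\label{eq:var}\\
\E\|WSx\|^2&=\frac p{n-r}\,\|(I-P)x\|^2.\label{eq:res}
\end{align}
\end{theorem}

\begin{proof}
Consider the step with index $s$. Write $y=Sx$ for the current sketch of $x$, and use primes for quantities after the step. Every $v\in\mathcal V$ satisfies
\begin{equation}\label{eq:balanced}
\|Lv\|^2=\lambda\,v^\top Wv .
\end{equation}
If $Wv=0$, then $Lv=0$ and so $v=SULv+Wv=0$. Hence $v\notin\range(SU)$, and $T_vSU$ has full column rank.

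Minimizing $\|T_v(SUz-y)\|$ over $z$ is the same as minimizing $\|SUz+\alpha v-y\|$ over $z$ and $\alpha$. The optimal $\alpha$ is $v^\top Wy/v^\top Wv$, which gives
\begin{equation}\label{eq:update}
L'T_v=L-\frac{Lvv^\top W}{v^\top Wv},\qquad T_v^\top W'T_v=W-\frac{Wvv^\top W}{v^\top Wv}.
\end{equation}
Since $LW=0$, equation \eqref{eq:balanced} yields $\|L'\|_F^2=\|L\|_F^2+\lambda=(1+1/s)\|L\|_F^2$. Averaging over $v$ with $\sum vv^\top=I$, we obtain
\begin{align*}
\E(L'y'-Ly)&=-\tfrac1sLWy=0,\\
\E\|L'y'-Ly\|^2&=\frac1s\sum_v\frac{\|Lv\|^2(v^\top Wy)^2}{v^\top Wv}=\frac\lambda s\|Wy\|^2,\\
\E\|W'y'\|^2&=(1-1/s)\|Wy\|^2 .
\end{align*}
Put $s_0=n-r$. By induction, when $S$ has $r+s$ rows,
\[
\|L\|_F^2=\frac{r(s_0+1)}{s+1},\qquad\E\|Wy\|^2=\frac s{s_0}\|(I-P)x\|^2 .
\]
The vectors $Ly$ form a martingale starting at $U^\top x$, so the variances of the increments add. Their sum is $\|(I-P)x\|^2$ times
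\[
\frac{r(s_0+1)}{s_0}\sum_{s=p+1}^{s_0}\frac1{s(s+1)}=\frac{r(s_0-p)}{s_0(p+1)}=\epsilon .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:trim}
The matrix $\tilde S=\textsc{Trim}(U,k)$ has cost at most $n+O(k^2\log(k+1))$. The matrix $\tilde SU$ is invertible, and for every $x\in\R^n$,
\[
\E\|(\tilde SU)^{-1}\tilde Sx-U^\top x\|^2\le\frac{4r}{k+1}\|(I-P)x\|^2 .
\]
\end{theorem}

\begin{proof}
We use the notation of Algorithm~\ref{alg:trim}. The matrix $V$ is orthonormal because $LW=0$. We have $L_0V=0$, $\|L_0\|_2^2\le\lambda$, and $\|L_0\|_F^2\le k\lambda$. Thus $\|B\|_2=1$ and $\|B\|_F^2\le3k$, as the sampling step requires. Two blocks of \eqref{eq:sample} give
\[
\|(V^\top\Lambda V)^{-1}\|_2\le2,\qquad\|L_0\Lambda V\|_2\le\sqrt\lambda/2 .
\]
Since $VV^\top N=W$, we have $WN=W$ and $LN=L_0N$. Therefore $\|LN\|_2\le\sqrt\lambda$. As $N=NW$, the matrix $N$ is a projector of rank $k$ with kernel $\range(SU)$.

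The range of $N$ is supported on the set $J$ of sampled rows. Choose a basis of this range that is the identity on $k$ coordinates of $J$. The map $T$ subtracts from its argument the element of $\range(N)$ that agrees with it on those coordinates, and then deletes them. This takes at most $k|J|$ gates.

Now $TSU$ is invertible and $(TSU)^{-1}T=L(I-N)$, because both sides are left inverses of $SU$ that vanish on $\range(N)$. The error is thus $(LSx-U^\top x)-LN\,WSx$. By Theorem~\ref{thm:merge}, its mean square is at most $\|(I-P)x\|^2$ times
\[
\frac{2r(n-r-k)}{(k+1)(n-r)}+\frac{2\lambda k}{n-r}=\frac{2r}{k+1}\cdot\frac{2(n-r)-k+1}{n-r}\le\frac{4r}{k+1}.\qedhere
\]
\end{proof}

\subsection{Tensor Bound}

\begin{theorem}\label{thm:tensor}
Fix $\T X$ and orthonormal $U_j\in\R^{n\times r}$, and let $\T E=\T X-\T X\times\{P_j\}$. Let $\hat{\T X}=\T G\times\{F_j\}$ be formed as in Algorithm~\ref{alg:tucker}, with independent $S_j$. With $\epsilon$ as in \eqref{eq:var},
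\[
\E\|\T X-\hat{\T X}\|^2\le\bigl(1+\max\{\epsilon,\epsilon^d\}\bigr)\|\T E\|^2 .
\]
For the trimmed variant, the factor on the right is replaced by $1+(1+4r/(k+1))^d$.
\end{theorem}

\begin{proof}
Let $\Pi_j=F_jS_j$, a projector onto $\range(U_j)$. Then $\hat{\T X}=\T X\times\{P_j\}+\T E\times\{\Pi_j\}$. The last term is orthogonal to $\T E$, so by independence
\[
\E\|\T X-\hat{\T X}\|^2=\|\T E\|^2+\bigl\langle\T E,\ \T E\times\{\E\,\Pi_j^\top\Pi_j\}\bigr\rangle .
\]
For the merge sketch, Theorem~\ref{thm:merge} gives $\E\,\Pi_j^\top\Pi_j=P_j+\epsilon(I-P_j)$. On the orthogonal complement of $\bigotimes_j\range(U_j)$, which contains $\T E$, the Kronecker product of these matrices has eigenvalues $\epsilon,\epsilon^2,\dots,\epsilon^d$. This proves the first bound.

For the trimmed sketch put $\eta=4r/(k+1)$. Theorem~\ref{thm:trim} gives
\[
(\E\|\Pi_jx\|^2)^{1/2}\le\|P_jx\|+\sqrt\eta\,\|(I-P_j)x\|\le\sqrt{1+\eta}\,\|x\| .
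\]
Thus $\E\,\Pi_j^\top\Pi_j\preceq(1+\eta)I$, and the second bound follows.
\end{proof}

On the event \eqref{eq:ose}, the factors of line~\ref{line:sketch} satisfy $\|(I-P_j)X_{(j)}\|_F^2\le3\opt(\T X)^2$, so $\|\T E\|^2\le3d\opt(\T X)^2$ by \eqref{eq:proj}. If $p$ is any fixed positive fraction of $r$, Algorithm~\ref{alg:tucker} therefore gives a constant-factor approximation with probability at least $2/3$ in $O(n^d\log n)$ operations, for every rank with $r+p\le n$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Structured TTMs}
Let $\kappa(p,g)$ be the supremum, over tensors with $\opt(\T X)>0$, of
\[
\inf\bigl\{\|\T X-\hat{\T X}\|^2/\opt(\T X)^2:\ \hat{\T X}\text{ is a $(p,g)$-structured approximation of }\T X\bigr\}.
\]

\begin{theorem}\label{thm:tradeoff}
For each $d\ge3$ there are $c_1,c_2>0$ with the following property. If $r\le n/2$, $g\ge2n$, and $p+\sqrt{g\log n}\le c_1r$, then
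\[
\Bigl(\frac{c_1r}{p+\sqrt{g\log n}}\Bigr)^d\le\kappa(p,g)\le\Bigl(\frac{c_2r}{p+\sqrt{g/\log n}}\Bigr)^d .
\]
\end{theorem}

The lower bound exhibits a single tensor that has no accurate structured approximation. Its proof starts from a subspace that every cheap matrix nearly annihilates in many directions. The next lemma is proved in Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
There are constants $c_0,K_0\ge1$ with the following property. Let $r\le n/2$, $g\ge2n$, and $K_0(p+\sqrt{g\log n})\le k\le r/4$. Then there are an orthonormal $U\in\R^{n\times r}$ and a set $\mathcal P$ of $\exp(O(g\log n))$ orthogonal projectors such that:
\begin{enumerate}
\item[(i)] if $S$ has at most $r+p$ rows and cost at most $g$, then the projector onto its row space is within $\delta=(2n)^{-3d}$ of a member of $\mathcal P$ in spectral norm;
\item[(ii)] each $R\in\mathcal P$ has an orthonormal $Q_R\in\R^{n\times k}$ with $\range(Q_R)\subset\range(U)$ and $\|RQ_R\|_2\le\gamma$, where $\gamma=c_0k/\sqrt{rn}$.
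\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For the upper bound, use the HOSVD factors in Theorem~\ref{thm:tensor}. Take the better of the merge sketch with padding $p$ and the trimmed sketch with $k$ a small multiple of $\sqrt{g/\log n}$. Both have cost at most $g$.

For the lower bound, let $k=2h$ be the least even integer with $k\ge K(p+\sqrt{g\log n})$. We choose the constant $K\ge K_0$ large, and then choose $c_1$ small. Then $k/r$ is small, $n$ is large, Lemma~\ref{lem:window} applies, and $n^{-1/2}\le\gamma\le1$. Set
\[
t=\gamma^d,\qquad\T Y=\T C\times\{U\},\qquad\T X=\T Y+t\T N,
\]
where $\T C\in\R^{r\times\dots\times r}$ and $\T N\in\R^{n\times\dots\times n}$ have independent standard Gaussian entries.

\emph{Step 1: choice of the tensor.} We claim that with positive probability all of the following hold.
\begin{enumerate}
\item[(a)] $\|\T Y\|\le2n^{d/2}$ and $\|\T N\|\le2n^{d/2}$.
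\item[(b)] $\|\T X\times\{B_j^\top\}\|\ge t$ for all orthonormal $B_j\in\R^{n\times h}$.
\item[(c)] For all $R_j\in\mathcal P$, all orthonormal $A_j\in\R^{k\times h}$, and all $M_j\in\R^{h\times n}$ with $\|M_j\|_2\le2n$, writing $Q_j=Q_{R_j}$,
\[
\bigl\|\T Y\times\{A_j^\top Q_j^\top\}-\T X\times\{M_jR_j\}\bigr\|\ge h^{d/2}/4 .
\]
\end{enumerate}
Event (a) has probability at least $1/2$ by Markov's inequality. For the others, recall that a Gaussian vector in $\R^q$ with any mean and with covariance at least $\sigma^2I$ has norm at least $\sigma\sqrt q/2$, except with probability $e^{-q/4}$. This follows from Anderson's inequality and the chi-squared tail bound. We take $q=h^d$. For fixed $B_j$, it applies to (b) with $\sigma=t$.

Now fix the matrices in (c). The tensor $\T H=\T Y\times\{Q_j^\top\}$ is standard Gaussian. The tensor $\T X\times\{R_j\}$ is the sum of $\T H\times\{R_jQ_j\}$ and an independent Gaussian tensor whose covariance is at least $t^2I$ on $\bigotimes_j\range(R_j)$. The map $\bigotimes_jR_jQ_j$ has norm at most $t$. Hence the covariance of $\T H$ conditional on $\T X\times\{R_j\}$ is at least $I/2$. This conditioning fixes the second tensor in (c), so the bound applies with $\sigma^2=1/2$.

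On the event (a), the norms in (b) and (c) are $n^{O(1)}$-Lipschitz in $B_j$, $A_j$, and $M_j$. Since $t\ge n^{-d/2}$, it suffices to have the bounds just proved on nets of mesh $n^{-O(1)}$. Including the choice of the $R_j$, this gives $\exp(O((nk+g)\log n))$ cases, with an implied constant independent of $K$. Because $d\ge3$, we have $h^d\ge k^3/8\ge K^2kg\log n/8$. A union bound proves the claim when $K$ is large. Fix such a tensor $\T X$.

\emph{Step 2: no structured approximation is close to $\T Y$.} Let $\hat{\T X}=\T X\times\{F_jS_j\}$ be $(p,g)$-structured, and suppose that $\|\hat{\T X}-\T Y\|\le h^{d/2}/8$. Choose $R_j\in\mathcal P$ for $S_j$ by Lemma~\ref{lem:window}(i). Put $Z_j=Q_j^\top F_jS_j\in\R^{k\times n}$, and let $\sigma_j$ be its $h$th largest singular value. Apply (b) to the leading $h$ right singular vectors of the $Z_j$. This gives
\[
t\prod_j\sigma_j\le\|\T X\times\{Z_j\}\|\le\|\hat{\T X}\|\le3n^{d/2},
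\]
so $\prod_j\sigma_j\le(2n)^d$.

Let $A_j$ hold the trailing $h$ left singular vectors of $Z_j$, so that $\|A_j^\top Z_j\|_2\le\sigma_j$. Rescale the matrices $A_j^\top Z_j$, without changing their Kronecker product, to matrices $M_j$ of norm at most $2n$. If one of them is zero, take all $M_j=0$. The rows of $M_j$ lie in the row space of $S_j$, so $\|M_j-M_jR_j\|_2\le2n\delta$. Therefore
\[
\|\T X\times\{M_j\}-\T X\times\{M_jR_j\}\|\le d(2n)^d\delta\|\T X\|<1/8 .
\]
But $\T X\times\{M_j\}=\hat{\T X}\times\{A_j^\top Q_j^\top\}$ is within $h^{d/2}/8$ of $\T Y\times\{A_j^\top Q_j^\top\}$. This contradicts (c).

\emph{Step 3: the error ratio.} Every structured approximation thus has error at least $h^{d/2}/8-t\|\T N\|$. On the other hand,
\[
\opt(\T X)\le t\|\T N\|\le2(c_0k/\sqrt r)^d,
\]
and $\opt(\T X)>0$ almost surely. The ratio of the two errors is at least $\frac1{16}(r/(2c_0^2k))^{d/2}-1$. Squaring proves the lower bound when $c_1$ is small enough.
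\end{proof}

\begin{remark}
Take $r=\lfloor n/2\rfloor$ and $g=n\log^{O(1)}n$ with $g\ge2n$. Without padding, the optimal squared error ratio is $r^{d/2}$ up to logarithmic factors. With padding equal to any fixed fraction of $r$, a constant ratio is attained. The theorem says nothing when $r$ is below about $\sqrt{n\log n}$. In that range the orthonormal variant with $p=r$ already has cost $O(n\log n)$ per fiber.
\end{remark}

\subsection{Orthonormal Factors}
We now drop all assumptions on how the core is computed. An algorithm whose error is at most a finite multiple of $\opt(\T X)$ must be exact on tensors of multilinear rank at most $(r,\dots,r)$. This is the only accuracy that we require.

\begin{theorem}\label{thm:ortho}
Let $d\ge3$ and $2\le r\le\ell\le n/3$. Consider an algebraic algorithm that, on every tensor of multilinear rank at most $(r,\dots,r)$, returns with probability at least $2/3$ an exact decomposition $\T G\times\{U_j\}$ in which each $U_j$ is orthonormal with at most $\ell$ columns. Its cost is
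\[
\Omega\bigl(n^d+\bR(r,r,r^{d-1})\bigr).
\]
\end{theorem}

\paragraph{Notation}
Let $h=\lfloor r/2\rfloor$ and $J=[I_r;0]\in\R^{n\times r}$. We use the inputs
\[
\T Y(V,\T C)=\T C\times_1V\times_2J\times\dots\times_dJ,\qquad V\in\R^{n\times2h},\quad\T C\in\R^{2h\times r\times\dots\times r},
\]
where $V$ and all unfoldings of $\T C$ have full rank. By Fubini's theorem, some tree is correct on a set of pairs $(V,\T C)$ of positive measure. The pairs that follow a given path and receive a correct output form a semialgebraic set. Hence one path is followed, correctly, on a nonempty open set. Shrinking this set step by step, we may assume that every value on the path is analytic and is either identically zero or nowhere zero. The input is unchanged by
\begin{equation}\label{eq:gauge}
(V,\T C)\mapsto(VR,\ \T C\times_1R^{-1}),\qquad R\text{ invertible},
\end{equation}
so we may enlarge the set to an open set $\mathcal O$ that is invariant under these maps.

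On $\mathcal O$ define $O_1=U_1^\top V$ and $O_j=U_j^\top J$ for $j\ge2$. Exactness implies $\range(V)\subset\range(U_1)$ and $\range(J)\subset\range(U_j)$ for $j\ge2$. Orthonormality then gives
\begin{equation}\label{eq:gram}
\T G=\T C\times\{O_j\},\qquad O_1^\top O_1=V^\top V,\qquad O_j^\top O_j=I\quad(j\ge2).
\end{equation}
Split $\{1,\dots,2h\}$ into its first half $A$ and its second half $B$. For $N\in\R^{n\times h}$, let $\partial^A_N$ and $\partial^B_N$ differentiate $V$ in the directions $[N,0]$ and $[0,N]$, with $\T C$ fixed. At each point of $\mathcal O$ we have two linear maps from $\R^{n\times h}$ to $\R^{h\times h}$,
\[
\Theta_A(N)=(O_1^\dagger\,\partial^A_NO_1)_{AB},\qquad\Theta_B(N)=(O_1^\dagger\,\partial^B_NO_1)_{BA}.
\]
They measure how the output coordinates of one half of $V$ move when only the other half changes. For an interpolatory decomposition these coordinates need not move at all. The key lemma, proved in Appendix~\ref{app:turn}, is that an orthonormal basis forces them to move in many independent ways.

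\begin{lemma}\label{lem:turn}
There is a point of $\mathcal O$ at which $\rank\Theta_B\ge h^2/9$.
\end{lemma}

This will give us part of a matrix product. The next lemma, proved in Appendix~\ref{app:stair}, shows that such a part is as hard as the whole.

\begin{lemma}\label{lem:stair}
Let $\mathcal L\subset\R^{h\times h}$ be a subspace of dimension at least $h^2/9$. Let $\mathcal Z,\mathcal W\subset\R^{h\times b}$ be subspaces of codimension at most $hb/288$. If the trilinear form $\operatorname{tr}(W^\top MZ)$, restricted to $(M,Z,W)\in\mathcal L\times\mathcal Z\times\mathcal W$, has rank at most $\tau$, then $\bR(h,h,b)=O(\tau)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ortho}]
Let $T$ be the cost. On the zero tensor a tree inspects at most $2T$ entries. It gives the same output on every tensor with a single entry equal to one at an uninspected position, and that output is correct for at most one of them. Averaging over the position gives $(2T+1)/n^d\ge2/3$. If $\ell>r^{d-1}/(864d)$, then $n^d=\Omega(r^{d(d-1)})$ is at least of order $r^{d+1}\ge\bR(r,r,r^{d-1})$, and we are done. So put $b=r^{d-1}$ and assume $\ell\le b/(864d)$. As $h\ge r/3$, this gives $d\ell r\le hb/288$.

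Start at the point $(V,\T C)$ of Lemma~\ref{lem:turn}. Perturb $V$ by $[0,N]$. Perturb $\T C$ by the tensor $\T Z$ whose mode-1 unfolding is $[Z;0]$, where $Z\in\R^{h\times b}$. Since $[0,N][Z;0]=0$, the input is an \emph{affine} function of $(N,Z)$.

Expand the values on the path to second order in $(N,Z)$. Each multiplication, division, or square root contributes at most one new product of two linear forms to the quadratic terms. The part of such a product that is bilinear in $N$ and $Z$ has rank at most two. Hence the bilinear map $(N,Z)\mapsto\partial^B_N\partial_Z\T G$ has rank at most $2T$.

Restrict $Z$ to the subspace $\mathcal Z$ on which $\partial_ZO_j=0$ for all $j$ at the base point. Its codimension is at most $d\ell r$. For such $Z$, equation \eqref{eq:gram} gives
\[
\partial^B_N\partial_Z\T G=\sum_j\T Z\times_j\partial^B_NO_j\times\{O_i\}_{i\ne j}+\sum_j\T C\times_j\partial^B_N\partial_ZO_j\times\{O_i\}_{i\ne j}.
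\]
Multiply by the constant matrix $O_j^\dagger$ in every mode $j$, unfold in mode 1, and keep the rows in $B$. In the first sum, the term $j=1$ becomes $\Theta_B(N)Z$. The other terms of that sum vanish, because $\T Z$ is zero on those rows. The second sum lies in a fixed subspace of dimension at most $d\ell r$. Let $\mathcal W\subset\R^{h\times b}$ be the orthogonal complement of that subspace.

We conclude that $\operatorname{tr}(W^\top\Theta_B(N)Z)$ has rank at most $2T$ for $Z\in\mathcal Z$ and $W\in\mathcal W$. Restrict $N$ to a complement of $\ker\Theta_B$ and apply Lemma~\ref{lem:stair} with $\mathcal L=\range(\Theta_B)$. This gives $\bR(h,h,b)=O(T)$, and $\bR(r,r,b)\le9\bR(h,h,b)$ by splitting into blocks.
\end{proof}

\begin{corollary}\label{cor:exponent}
Let $d\ge3$, $r\ge2$, and $2r+1\le\ell\le n/3$, and let $K$ be a sufficiently large constant. Consider returning, with probability at least $2/3$, a Tucker approximation of error at most $K\opt(\T X)$ whose factors are orthonormal with at most $\ell$ columns. The least cost of an algebraic algorithm for this problem is
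\[
\Omega(n^d+r^{\omega_d})\qquad\text{and}\qquad O(n^d\log n+r^{\omega_d+o(1)}).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:ortho}. For the upper bound we modify Algorithm~\ref{alg:tucker} so that it needs no SVD. Let $U_j$ be an orthonormal basis of $\range(Y_j\Gamma_j)$, where $\Gamma_j$ is Gaussian with $2r+1$ columns. By the proof of \cite[Theorem 10.5]{HMT}, $\E\|(I-P_j)Y_j\|_F^2$ is at most twice the squared error of the best rank-$r$ approximation of $Y_j$. On the event \eqref{eq:ose}, this gives $\E\|\T E\|^2\le6d\opt(\T X)^2$.

Extend each $U_j$ to $2r+1$ columns if necessary, and run the orthonormal variant with padding $2r$. Then $\epsilon\le1$, and Theorem~\ref{thm:tensor} and Markov's inequality give the accuracy. The final multi-TTM consists of $d$ matrix products of dimensions $O(r)\times O(r)\times O(r^{d-1})$. All other steps take $O(n^d\log n)$ operations.
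\end{proof}

\begin{remark}
It is not known whether $\omega_d>d$, so Corollary~\ref{cor:exponent} is an equivalence with matrix multiplication and not a superlinear bound by itself. It shows that any algorithm of cost $O(n^d+r^{d+1-\eta})$ for this problem, with $\eta>0$, yields a matrix multiplication algorithm of smaller exponent than the classical one.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
The $O(rn^d)$ products that form the Tucker core can be replaced by a sketch that costs $O(n^d)$ and is more accurate than a Gaussian one. What remains is a dense multi-TTM at the size of the core. It can be skipped by accepting a padded core and nonorthonormal factors. Our lower bounds show that both concessions are needed: padding for structured TTMs, and nonorthonormal factors for algebraic algorithms, unless matrix multiplication is itself that cheap.

Three questions remain. Theorem~\ref{thm:tradeoff} does not cover algorithms that share arithmetic between fibers, and we do not know whether an unpadded core with nonorthonormal factors is as hard as matrix multiplication. We have not proved a matching lower bound for error ratios close to one. Finally, our analysis assumes exact arithmetic, and the stability and parallel performance of the merge sketch have yet to be tested.

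\appendix

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
We use two known results.
\begin{itemize}
\item A collection of $s$ real polynomials of degree at most $D$ in $v$ variables has at most $(O(sD))^v$ sign patterns \cite{Warren,PR}.
\item If $i\le m/2$, then the $i$ smallest singular values of an $m\times m$ standard Gaussian matrix are $O(i/\sqrt m)$, except with probability $O(e^{-ci^2})$. All constants here are absolute \cite[Theorem 1.2]{Szarek}.
\end{itemize}

\begin{proof}
The hypotheses give $r+p\le n\le g\le n^2$. There are $\exp(O(g\log n))$ ways to wire $g$ gates and choose the outputs. Dropping outputs does not increase the cost, so we may assume that $S$ has full row rank. For a fixed wiring, the entries of $S$ are polynomials of degree at most $g$ in the $2g$ coefficients. The entries of the projector $S^\top(SS^\top)^{-1}S$ are then polynomials of degree $n^{O(1)}$ divided by $\det(SS^\top)>0$.

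Compare each entry with every multiple of $\delta/n$ in $[-1,1]$. The outcomes are the signs of $n^{O(1)}$ polynomials of degree $n^{O(1)}$, so there are $\exp(O(g\log n))$ patterns. Two projectors with the same pattern differ by at most $\delta/n$ in each entry, and so by at most $\delta$ in norm. Choosing one projector for each wiring and pattern gives a set $\mathcal P$ that satisfies (i).

Let $\Gamma\in\R^{n\times r}$ be standard Gaussian, and let $U$ be an orthonormal basis of its range. When $K_0$ is large, so is $n$. Since $r\le n/2$, we then have $\sigma_{\min}(\Gamma)\ge\sqrt n/10$ with probability at least $1/2$.

Fix $R\in\mathcal P$ and put $m=r+p$. Let $H\in\R^{n\times m}$ be orthonormal with $\range(R)\subset\range(H)$. Append $p$ independent Gaussian columns to the Gaussian matrix $H^\top\Gamma$ to make it square. Apply the second result with $i=k+p\le2k\le m/2$. Except with probability $O(e^{-ck^2})$, the square matrix has norm $O(k/\sqrt r)$ on a subspace of dimension $k+p$. This subspace meets $\R^r\times\{0\}$ in dimension at least $k$. For $z$ in the intersection,
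\[
\|R\Gamma z\|\le O(k/\sqrt r)\,\|z\|\le O(k/\sqrt{rn})\,\|\Gamma z\| .
\]
Let $Q_R$ be an orthonormal basis of the image under $\Gamma$ of a $k$-dimensional subspace of the intersection. Since $k^2\ge K_0^2g\log n$, a union bound over $\mathcal P$ proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:turn}}\label{app:turn}
We use two facts from linear algebra.
\begin{itemize}
\item A space of real $n\times h$ matrices, with $h\le n$, in which every matrix has rank at most $\rho$, has dimension at most $\rho n$ \cite{Flanders}.
\item If a smooth family of linear maps $\Phi(s)$ has constant rank, then $\Phi'(0)$ maps $\ker\Phi(0)$ into $\range\Phi(0)$. To see this, extend a kernel vector to a smooth curve $x(s)\in\ker\Phi(s)$ and differentiate $\Phi(s)x(s)=0$.
\end{itemize}

\begin{proof}
Let $\theta$ be the maximum of $\rank\Theta_B$ over $\mathcal O$. The substitution \eqref{eq:gauge} with $R_0=\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]\in SO(2h)$ exchanges the two halves. So $\theta$ is also the maximum of $\rank\Theta_A$.

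We first find a point where $V$ is orthonormal and both maxima are attained. If $R$ is block upper triangular with diagonal blocks $R_A$ and $R_B$, then \eqref{eq:gauge} changes $\Theta_B$ into
\[
N\mapsto R_B^{-1}\,\Theta_B(NR_B^{-1})\,R_A,
\]
which has the same rank. By the QR factorization, the maximum of $\rank\Theta_B$ is thus attained at a point with $V$ orthonormal. Now apply \eqref{eq:gauge} to this point with $R\in SO(2h)$. This group is connected and $\Theta_B$ is analytic, so the matrices $R$ for which $\rank\Theta_B=\theta$ form a dense open set. Its translate by $R_0^{-1}$ is a dense open set on which $\rank\Theta_A=\theta$. Take a point in the intersection. There $O_1^\dagger=O_1^\top$, and both ranks are locally constant.

The matrix $O_1$ has at most $2h\ell$ entries. So the matrices $M\in\R^{n\times h}$ with $\partial^A_MO_1=0$ at this point form a space of dimension at least $h(n-2\ell)\ge hn/3$. Fix such an $M$ with $\rank M\ge h/3$. In particular, $M\in\ker\Theta_A$.

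For $N\in\R^{n\times h}$ put $H=O_1^\top\,\partial^A_M\partial^B_NO_1$. Apply $\partial^A_M\partial^B_N$ to the identity $O_1^\top O_1=V^\top V$. The products of first derivatives of $O_1$ vanish, since $\partial^A_MO_1=0$. The $AB$ block of the result is
\begin{equation}\label{eq:curv}
M^\top N=H_{AB}+(H_{BA})^\top .
\end{equation}
For the same reason,
\[
H_{AB}=\partial^B_N[\Theta_A(M)],\qquad H_{BA}=\partial^A_M[\Theta_B(N)].
\]
Now let $N\in\ker\Theta_B$. The constant-rank fact gives $H_{AB}\in\range(\Theta_A)$ and $H_{BA}\in\range(\Theta_B)$. By \eqref{eq:curv}, the map $N\mapsto M^\top N$ sends $\ker\Theta_B$ into a space of dimension at most $2\theta$. This map has rank $h\rank M\ge h^2/3$ on all of $\R^{n\times h}$, and $\ker\Theta_B$ has codimension $\theta$. Therefore $h^2/3-\theta\le2\theta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stair}}\label{app:stair}

\begin{proof}
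Work over $\mathbb C$. Consider the triples of subspaces, of the same dimensions as $\mathcal L,\mathcal Z,\mathcal W$, on which the form has border rank at most $\tau$. They make up a nonempty closed subvariety of a product of Grassmannians. It is invariant under
\[
(M,Z,W)\mapsto(G_1MG_2^{-1},\ G_2ZG_3^{-1},\ G_1^{-\top}WG_3^\top)
\]
for invertible upper triangular $G_1,G_2,G_3$, because these maps preserve the form. A connected solvable algebraic group acting on a nonempty projective variety has a fixed point \cite[Theorem 10.4]{Borel}. Take a fixed triple.

Invariance under diagonal matrices means that each of its subspaces is spanned by matrix units. Invariance under triangular matrices means that the positions of these units form a Young diagram anchored at one corner of the matrix. The missing positions then form a Young diagram anchored at the opposite corner.

Let $a=\lceil h/18\rceil$. The diagram of the first subspace contains an $a\times a$ square, since otherwise it would have at most $2(a-1)h<h^2/9$ cells. For each of the other two subspaces, a missing cell in position $(x,y)$, counted from the opposite corner, satisfies $xy\le hb/288\le ab/16$. All its missing cells therefore lie in $\lfloor a/4\rfloor$ rows and $\lfloor b/4\rfloor$ columns.

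In the form $\sum_{i,j,l}W_{il}M_{ij}Z_{jl}$, restrict $(i,j)$ to the square and discard the indices of those rows and columns. At least $3a/4\ge h/24$ values of each of $i$ and $j$ remain, and at least $b/2$ values of $l$. What is left is a complete matrix product, of border rank at most $\tau$. Splitting into blocks gives $\bR(h,h,b)\le2\cdot24^2\,\tau$.
\end{proof}

\end{document}
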